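# A short convergence proof for the outer approximated projection and contraction method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uzor, Mewomo, Alakoya and Gibali introduced an inertial projection and contraction method for variational inequalities in Hilbert space with finitely many convex constraints, and proved that it converges strongly to the minimum-norm solution. They assume a solvable problem, a monotone Lipschitz operator, Lipschitz constraint gradients, a boundary condition linking the operator to these gradients, and suitable parameters. We give a short, self-contained proof of their theorem under the same assumptions.

The proof reduces to one recursion. If its error term exceeded a fixed positive number infinitely often, there would be a solution of smaller norm than the minimum-norm solution. The argument needs no multiplier theorem, no preliminary bound on the iterates, and no subsequence lemma of Maingé or Saejung–Yotkaew type.

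**Mathematics Subject Classification:** 47H05; 47J20; 47J25; 90C25

**Keywords:** Variational inequalities; Projection and contraction method; Sublevel sets; Minimum-norm solution; Halpern iteration; Exact penalty

## 1 Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a nonempty closed convex set $C\subseteq H$ and a mapping $F:H\to H$, the variational inequality (VI) problem asks for a point $p\in C$ with

$$\langle Fp,z-p\rangle\ge 0,\qquad \forall z\in C. \tag{1}$$

We write $VI(C,F)$ for the set of solutions. In this paper the feasible set has the form

$$C=\{z\in H: c_i(z)\le 0\ \text{ for all } i\in I\},\qquad I=\{1,\dots,k\}, \tag{2}$$

where the functions $c_i:H\to\mathbb R$ are convex.

Korpelevich's extragradient method [13] for (1) projects onto $C$ twice in each iteration. The subgradient extragradient method of Censor et al. [3] and the projection and contraction method [6, 20, 21] do so once. When $C$ is a sublevel set, He and Wu [8] and He et al. [7] avoided this last projection by linearizing the constraint. He et al. [9] treated finite intersections of the form (2). The convergence in [7–9] is weak.

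Uzor et al. [22] combined linearized constraints with a contraction step, inertia and self-adaptive step sizes. Their main result [22, Theorem 4.9] is strong convergence to the minimum-norm solution.

**Remark 1.1** The proof in [22], the only one of this theorem known to us, is preceded by eight lemmas. It also imports two substantial tools. One is a theorem of the alternative [10, 17], which expresses $Fp$ through the gradients of the active constraints. The other is the subsequence lemma of Saejung and Yotkaew [19], which packages the two-case argument of Maingé [14]. General results on Halpern-type sequences (see [11, 12], and [1] in finite dimensions) offer another route to the final step. However, they move that step into the cited theorem, and the estimates for the algorithm still have to be proved.

We prove the theorem of [22], under its original Assumptions A and B (restated in Sect. 3), from elementary Hilbert space facts. There are two main simplifications.

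First, we show that the iterates $x_n$ and the minimum-norm solution $p$ satisfy, for all large $n$,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\Big[\|p-u_n\|^2-\|w_n-u_n\|^2-\frac{\sigma r_n^2}{\alpha_n}\Big]. \tag{3}$$

Here $w_n$ is the extrapolated point, $r_n$ is its residual, $\sigma>0$, $\alpha_n\to0$ and $u_n\to0$. The point is to keep both negative terms. Along indices where the bracket exceeds some $\varepsilon>0$, the second term forces $r_n\to0$. The first makes $w_n$ bounded, with weak cluster points of norm less than $\|p\|$. These two facts are incompatible with the minimality of $\|p\|$. Thus we never have to bound $\{x_n\}$ in advance, estimate $\|x_{n+1}-x_n\|$, or study $\limsup\langle p,p-x_n\rangle$.

Second, we replace the theorem of the alternative by testing (1) along one explicit direction (Lemma 4.2).

The other ingredients are known. The step-size argument and the bound on the constraint violation follow [22] (see also [8, 9]), and the contraction computation is the classical one [6, 20, 21]. Lemma 4.2 is an exact penalty inequality in the sense of [5], and its proof uses a Mangasarian–Fromovitz direction [15]. We read the method as a Halpern iteration [4] with a moving anchor, and we put the residual, divided by $\alpha_n$, into the error term. Both devices have been used before for Halpern-type methods. Comparing the norm of a weak cluster point with the minimal norm is familiar from Tikhonov regularization and from Haugazeau-type methods [2]. Our last two lines reprove a special case of Xu's lemma [23]. The contribution is the way (3) and Lemma 4.2 combine these ideas into a short complete proof.

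Section 2 collects the elementary facts, and Sect. 3 states the algorithm and its assumptions. The theorem is proved in Sect. 4, and Sect. 5 concludes. For numerical experiments with the algorithm we refer to [22].

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence, and the norm is weakly lower semicontinuous.

The metric projection $P_D$ onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_Dx,\;P_Dx-z\rangle\ge0,\qquad\forall x\in H,\ z\in D. \tag{4}$$

In particular, the unique element $m=P_D0$ of least norm in $D$ satisfies $\langle z,m\rangle\ge\|m\|^2$ for all $z\in D$.

A convex function $c:H\to\mathbb R$ with Gâteaux gradient $c'$ is continuous along lines and satisfies

$$c(x)+\langle c'(x),y-x\rangle\le c(y),\qquad\forall x,y\in H. \tag{5}$$

**Lemma 2.1** (Minty [16]) *If $C$ is closed and convex and $F$ is monotone and continuous, then*

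$$VI(C,F)=\{x\in C:\langle Fz,x-z\rangle\le0\ \text{ for all } z\in C\}.$$

*In particular, $VI(C,F)$ is closed and convex.*

*Proof* If $x\in VI(C,F)$ and $z\in C$, then $\langle Fz,x-z\rangle\le\langle Fx,x-z\rangle\le0$. Conversely, let $x$ belong to the set on the right, and let $z\in C$. Testing with $x+t(z-x)$, $0<t\le1$, gives $\langle F(x+t(z-x)),z-x\rangle\ge0$. Now let $t\to0$. □

**Lemma 2.2** *Let $x,u,p\in H$, $\alpha\in[0,1]$ and $w=(1-\alpha)x+\alpha u$. Then*

$$\|w-p\|^2\le(1-\alpha)\|x-p\|^2+\alpha\big(\|p-u\|^2-\|w-u\|^2\big).$$

*Proof* Expand $\|x-p\|^2$ and $\|u-p\|^2$ about $w$. Since $(1-\alpha)(x-w)+\alpha(u-w)=0$, the cross terms cancel and

$$(1-\alpha)\|x-p\|^2+\alpha\|u-p\|^2=\|w-p\|^2+(1-\alpha)\|x-w\|^2+\alpha\|u-w\|^2.$$

Drop the term $(1-\alpha)\|x-w\|^2$. □

## 3 The method

The assumptions and the iteration below are those of [22]. The set $C$ is given by (2), and for $z\in C$ we put $I_z=\{i\in I:c_i(z)=0\}$.

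**Assumption A**

- (A1) $F$ is $\mathcal J$-Lipschitz continuous and monotone, that is, $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$.
- (A2) $VI(C,F)\ne\emptyset$.
- (A3) Each $c_i$ is (i) convex, (ii) weakly lower semicontinuous, and (iii) Gâteaux differentiable with $L_i$-Lipschitz gradient. Moreover, (iv) there is $K>0$ such that every boundary point $z$ of $C$ satisfies
$$\|Fz\|\le K\inf\big\{\|m\|:m\in\operatorname{conv}\{c_i'(z):i\in I_z\}\big\}.$$

**Assumption B**

- (B1) $\tau>0$, $\gamma_1>0$, $0<\ell<2$ and $0<\delta<\frac{2-\ell}{2-\ell+2K}$.
- (B2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$; also $\theta_n\ge0$ and $\theta_n/\alpha_n\to0$.
- (B3) $\mu_n\ge0$ and $\sum_n\mu_n<\infty$.

**Algorithm 3.1** ([22]) Take any $x_0,x_1\in H$. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Choose $\tau_n\in[0,\tau]$ with $\tau_n\|x_n-x_{n-1}\|\le\theta_n$.

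*Step 2.* Put $w_n=(1-\alpha_n)\big(x_n+\tau_n(x_n-x_{n-1})\big)$.

*Step 3.* Put $y_n=P_{C_n}(w_n-\gamma_nFw_n)$, where

$$C_n=\{z\in H:c_i(w_n)+\langle c_i'(w_n),z-w_n\rangle\le0\ \text{ for all } i\in I\}.$$

*Step 4.* Put $x_{n+1}=w_n-\ell\psi_nd_n$, where

$$d_n=w_n-y_n-\gamma_n(Fw_n-Fy_n),\qquad \psi_n=\frac{\langle d_n,w_n-y_n\rangle}{\|d_n\|^2}\quad(\psi_n=0\text{ if }d_n=0).$$

With $r_n=\|w_n-y_n\|$ and $\Delta_n=\|Fw_n-Fy_n\|+\max_{i\in I}\|c_i'(w_n)-c_i'(y_n)\|$, put

$$\gamma_{n+1}=\min\Big\{\frac{\delta r_n}{\Delta_n},\ \gamma_n+\mu_n\Big\}, \tag{6}$$

where the quotient is read as $+\infty$ if $\Delta_n=0$.

**Remark 3.2**

(i) By (5), the closed convex set $C_n$ contains $C$. Hence $y_n$ is well defined.

(ii) In [22] the algorithm stops if $y_n=w_n$. In that case $w_n$ solves (1): the inclusion $w_n\in C_n$ gives $w_n\in C$, and (4) gives the inequality. The convergence theorem concerns infinite sequences, so we omit the stopping test. Every infinite sequence generated by the algorithm of [22] is generated by Algorithm 3.1.

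**Remark 3.3** Put $u_n=\frac{1-\alpha_n}{\alpha_n}\tau_n(x_n-x_{n-1})$. Steps 1 and 2 and (B2) give

$$w_n=(1-\alpha_n)x_n+\alpha_nu_n,\qquad\|u_n\|\le\theta_n/\alpha_n\to0. \tag{7}$$

This is all that we use about the inertial term.

## 4 Convergence analysis

Assumptions A and B hold throughout this section. By (B1) we have $(2-\ell)(1-\delta)>2K\delta$. We may therefore fix $q\in(\delta,1)$ such that

$$\kappa:=(2-\ell)(1-q)-2Kq>0,\qquad\text{and we put}\qquad\sigma:=\frac{\ell\kappa(1-q)}{4}>0.$$

**Lemma 4.1** *The sequence $\{\gamma_n\}$ is positive and has a limit $\gamma>0$. Moreover, there is $n_0$ such that*

$$\gamma_n\Delta_n\le qr_n,\qquad\forall n\ge n_0. \tag{8}$$

*Proof* Let $M=\mathcal J+\max_iL_i$. Since $\Delta_n\le Mr_n$, induction in (6) gives $\gamma_n\ge\min\{\gamma_1,\delta/M\}>0$. Also by (6), the sequence $\gamma_n+\sum_{j\ge n}\mu_j$ is nonincreasing. Hence $\gamma_n\to\gamma>0$. Finally, (6) gives $\gamma_n\Delta_n\le(\delta\gamma_n/\gamma_{n+1})r_n$, and $\delta\gamma_n/\gamma_{n+1}\to\delta<q$. □

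The point $y_n$ may lie outside $C$. The next lemma bounds the amount by which (1) can fail at such a point.

**Lemma 4.2** *Let $p\in VI(C,F)$, $y\in H$ and $s\ge0$. If $c_i(y)\le s$ for all $i\in I$, then*

$$\langle Fp,y-p\rangle\ge-Ks.$$

*Proof* We may assume $Fp\ne0$. By (1), $p-\lambda Fp\notin C$ for every $\lambda>0$. Hence $p$ is a boundary point of $C$ and $I_p\neq\emptyset$. Let $m$ be the element of least norm in the compact convex set $\operatorname{conv}\{c_i'(p):i\in I_p\}$. By (A3)(iv) and (4),

$$0<\|Fp\|\le K\|m\|,\qquad\langle c_i'(p),m\rangle\ge\|m\|^2\quad(i\in I_p).$$

Take $t>s$ and put $h=y-p-tm/\|m\|^2$. For $i\in I_p$, inequality (5) gives $\langle c_i'(p),h\rangle\le c_i(y)-t<0$. For $i\notin I_p$ we have $c_i(p)<0$. Thus $p+\lambda h\in C$ for all small $\lambda>0$, and (1) yields

$$0\le\langle Fp,h\rangle\le\langle Fp,y-p\rangle+Kt.$$

Let $t\downarrow s$. □

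**Lemma 4.3** *For all $n\ge n_0$, $i\in I$, $z\in C$ and $p\in VI(C,F)$,*

$$\gamma_nc_i(y_n)\le qr_n^2, \tag{9}$$

$$\gamma_n\langle Fz,y_n-z\rangle\le\langle d_n,y_n-z\rangle\le2r_n\|y_n-z\|, \tag{10}$$

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\sigma r_n^2. \tag{11}$$

*Proof* By (8), $\|d_n-(w_n-y_n)\|\le qr_n$. Hence

$$\|d_n\|\le2r_n,\qquad\langle d_n,w_n-y_n\rangle\ge(1-q)r_n^2. \tag{12}$$

Using (5) and then $y_n\in C_n$, we get

$$c_i(y_n)\le c_i(w_n)+\langle c_i'(y_n),y_n-w_n\rangle\le\langle c_i'(y_n)-c_i'(w_n),y_n-w_n\rangle\le\Delta_nr_n.$$

With (8), this proves (9).

Since $z\in C_n$, inequality (4) for the projection in Step 3 reads $\langle d_n-\gamma_nFy_n,y_n-z\rangle\ge0$. Monotonicity of $F$ now gives the first inequality in (10), and (12) gives the second.

If $r_n=0$, then $x_{n+1}=w_n$ and (11) holds. If $r_n>0$, then (12) gives $d_n\ne0$ and $\psi_n\ge(1-q)/4$. By (9), Lemma 4.2 applies to $y_n$ with $s=qr_n^2/\gamma_n$. Combining it with (10) for $z=p$, we obtain $\langle d_n,y_n-p\rangle\ge-Kqr_n^2$. Since $\psi_n\|d_n\|^2=\langle d_n,w_n-y_n\rangle$, it follows that

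$$\begin{aligned}
\|w_n-p\|^2-\|x_{n+1}-p\|^2&=2\ell\psi_n\langle d_n,w_n-p\rangle-\ell^2\psi_n^2\|d_n\|^2\\
&=\ell\psi_n\big[(2-\ell)\langle d_n,w_n-y_n\rangle+2\langle d_n,y_n-p\rangle\big]\\
&\ge\ell\psi_n\kappa r_n^2\ \ge\ \sigma r_n^2.
\end{aligned} \tag{13}$$

This is (11). □

We can now prove [22, Theorem 4.9].

**Theorem 4.4** *Under Assumptions A and B, every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the element of least norm in $VI(C,F)$.*

*Proof* This element exists by (A2) and Lemma 2.1; call it $p$. By (11), (7) and Lemma 2.2, inequality (3) holds for $n\ge n_0$. That is,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n,\qquad b_n:=\|p-u_n\|^2-\|w_n-u_n\|^2-\frac{\sigma r_n^2}{\alpha_n}.$$

Fix $\varepsilon>0$. We claim that $b_n\le\varepsilon$ for all large $n$. Otherwise, along some subsequence,

$$\|w_n-u_n\|^2+\frac{\sigma r_n^2}{\alpha_n}<\|p-u_n\|^2-\varepsilon. \tag{14}$$

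Since $u_n\to0$ and $\alpha_n\to0$, inequality (14) shows that, along this subsequence, $w_n$ is bounded and $r_n=\|w_n-y_n\|\to0$. After passing to a further subsequence, $w_n-u_n$ and $y_n$ therefore converge weakly to a common point $x^*$. Passing to the limit in (9), (10) and (14), using $\gamma_n\to\gamma>0$ and the weak lower semicontinuity of the $c_i$ and of the norm, we obtain

$$c_i(x^*)\le0\quad(i\in I),\qquad\langle Fz,x^*-z\rangle\le0\quad(z\in C),\qquad\|x^*\|^2\le\|p\|^2-\varepsilon.$$

By Lemma 2.1, $x^*$ is a solution, and its norm is smaller than that of $p$. This contradiction proves the claim.

Hence there is $N$ such that $\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)(\|x_n-p\|^2-\varepsilon)$ for all $n\ge N$. Iterating, and using $\sum_n\alpha_n=\infty$, we get

$$\|x_{n+1}-p\|^2-\varepsilon\le\|x_N-p\|^2\prod_{j=N}^n(1-\alpha_j)\to0.$$

Since $\varepsilon>0$ was arbitrary, $x_n\to p$. □

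**Remark 4.5** The same proof allows two hypotheses to be weakened, the others being kept.

(i) Condition (A3)(iv) enters only through Lemma 4.2, which the theorem needs only for the minimum-norm solution $p$. It is therefore enough to assume the inequality in (A3)(iv) at $z=p$, and only when $Fp\neq0$.

(ii) The bound on $\delta$ in (B1) can be relaxed to $\delta<\min\{1,\frac{2-\ell}{2K}\}$. To see this, choose $q$ strictly between these two numbers. Write $\gamma_n\Delta_n=A_n+B_n$ with $A_n=\gamma_n\|Fw_n-Fy_n\|$. The computations in Lemma 4.3 give $\langle d_n,w_n-y_n\rangle\ge r_n^2-A_nr_n$ and $\gamma_nc_i(y_n)\le B_nr_n$, and hence $\langle d_n,y_n-p\rangle\ge-KB_nr_n$. Since $A_n+B_n\le qr_n$, estimate (13) holds with $\kappa=2-\ell-q\max\{2-\ell,2K\}>0$ and the corresponding $\sigma$. All other steps use only $\delta<q<1$.

## 5 Conclusion

We have proved the strong convergence theorem of Uzor et al. under its original assumptions, using only elementary Hilbert space facts. One feasible direction controls the error caused by linearizing the constraints. One recursion then gives strong convergence and identifies the limit. Keeping the term $-\|w_n-u_n\|^2$ in that recursion supplies boundedness along exactly the indices where it is needed, and allows a direct comparison with the minimal norm.
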